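\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\proofpart}[2]{\par\medskip\noindent\textbf{Part #1: #2.}\ }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

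\title{Yurinskii's Coupling for Martingales\\
Beyond the Quadratic Variation Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error in Yurinskii's coupling for martingales includes the square root of
the fluctuation of the quadratic variation. For $n$ observations with random
volatility this is typically of order $n^{1/4}$, however light the tails and
however short the memory. We prove an $\ell_p$-norm coupling for approximate
martingales in which the one-step-ahead conditional variances are replaced by
$m$-step-ahead conditional variances, for any $m$. The bound also benefits from
moments of every order without a condition on third moments, and it permits
Gaussian mixture targets and arbitrary covariance degeneracy. For martingales
in $\R^d$ with $q>2$ moments and geometrically mixing volatility, the
normalized error is $(d/n)^{1/2-1/q}$ up to logarithms for every
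$1\le p\le\infty$. This rate is optimal for $p\ge2$. An application to
partitioning-based series regression is given.
\end{abstract}

\section{Introduction}

Given a sum $S$ of $n$ random vectors in $\R^d$, Yurinskii's coupling
\citep{yur} supplies a Gaussian vector $T$ together with a finite-sample bound
on $S-T$. Because the whole vector is approximated, one coupling serves for many
statistics at once, which explains its popularity in nonparametric inference.
Following \citet{bo} and \citet{ll}, \citet[Theorem~2.1]{cmu} extended the
method to approximate martingales, $\ell_p$-norms and Gaussian mixtures. For a
martingale with conditional variances $V_i$, a target variance $\Sigma$ and any
$r_n\to\infty$, their theorem gives
\begin{equation}\label{eq:old}
\|S-T\|_p\lesssim_\P r_n\big(\beta_{p,k}\,\phi_p(d)^k\big)^{\frac1{k+1}}
+r_n\,\phi_p(d)\,\E[\|\Omega\|_2]^{1/2},
\qquad \Omega=\sum_{i=1}^nV_i-\Sigma .
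\end{equation}
Here $\beta_{p,k}\ge\sum_i\E[\|X_i\|_2^k\|X_i\|_p]$ is a moment of the
increments $X_i$, $\phi_p(d)=\sqrt p\,d^{1/p}$ for $p<\infty$, and
$\phi_\infty(d)=\sqrt{2\log2d}$. One may take $k=2$, or $k=3$ if all conditional
third moments vanish.

The second term in \eqref{eq:old} is a barrier to further progress. When the
volatility is random, $\Omega$ usually obeys a central limit theorem of its own,
and the term is of order $n^{1/4}$ even for $d=1$. No better function of
$\E[\|\Omega\|_2]$ is possible (Section~\ref{sec:example}), so $\Omega$ itself
must be replaced. We prove a coupling under the hypotheses of \citet{cmu} with
four improvements.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item\label{i1} The matrix $\Omega$ is replaced by
$\Omega_m=\sum_i\E[V_i\mid\cH_{i-m}]-\Sigma$, where $(\cH_i)$ is the filtration
and $m$ is an \emph{arbitrary forecast horizon}. Under geometric mixing,
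$\Omega_m$ is negligible for $m\asymp\log n$.
\item\label{i2} \emph{Every additional moment} improves the rate, whether or not
the data are skewed.
\item\label{i3} The \emph{dependence on the dimension} is optimal up to
logarithms for $p\ge2$. In $\ell_\infty$-norm the requirement $d^2\ll n$
becomes $d\ll n$.
\item\label{i4} \emph{One coupling} serves all error levels, so no factor $r_n$
is needed.
\end{enumerate}

The nearest results since \citet{cmu} are those of \citet{fks} and
\citet{bonis}. The former prove $\ell_p$-Wasserstein bounds for martingales.
For bounded coordinates they obtain the normalized $\ell_\infty$-rate
$d\log n/\sqrt n$, provided $\Omega=0$ and the $V_i$ are uniformly elliptic.
Without ellipticity their rate in $n$ is $n^{-1/6}$, and their Yurinskii
coupling retains the second term of \eqref{eq:old}. They ask whether these rates
and the factor $d$ can be improved. For bounds in probability we obtain
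$\sqrt{d/n}$ up to logarithms, without ellipticity and with random volatility.

\citet{bonis} treats random quadratic variation through the successive
revisions of the conditional variance of $S$. These revisions also drive our
Theorem~\ref{thm:forecast}. Earlier univariate bounds in terms of variance
forecasts, which already go below $n^{1/4}$, are due to \citet{dmr09,dmr22}.
The bound of Bonis is for the Euclidean norm and is standardized by the inverse
of the remaining variance. For $V_i=I_d$ and bounded coordinates it gives
$d\log n/\sqrt n$. This is the right power of $d$ in $\ell_2$, but it is too
large by $\sqrt d$ as a bound in $\ell_\infty$. Our estimate holds in each
direction separately, with constants free of the dimension and of the spectrum
of $\Sigma$.

For independent data, Euclidean couplings with the right dependence on $d$ were
found by \citet{zhai}, \citet{emz} and \citet{ms}. Direction-wise bounds for
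log-concave summands are due to \citet{fk}. \citet{cmu26} obtain higher-order
Yurinskii couplings for independent data by matching more moments, which in
general requires a non-Gaussian target.

Our proof does not use Lindeberg's method. Like \citet{emz}, who build on
\citet{eldan}, we embed the data in a continuous martingale. We borrow from
\citet{bo} and \citet{cmu} the device of inflating the variance and stopping
when it is exhausted, and our decomposition of $\Omega-\Omega_m$ is a martingale
approximation in the manner of \citet{gordin}. The main new step is
Lemma~\ref{lem:feedback}. There the martingale is multiplied by a matrix process
which reacts to each revision of the variance forecast, so that the terminal
quadratic variation is exactly the one prescribed at time zero.

Section~\ref{sec:main} contains the main theorem, a simplified version,
consequences for martingales and a lower bound. Section~\ref{sec:series} treats
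series regression and Section~\ref{sec:conclusion} concludes. Proofs are in
Appendix~\ref{sec:proofs}.

\subsection{Notation}

For vectors $\|\cdot\|_p$ is the $\ell_p$-norm, and for matrices it is the
induced operator norm. The semi-definite order is $\preceq$, and a scalar $r$
stands for $rI_d$ in matrix expressions. The letter $C$ denotes universal
constants. We use $\lesssim$ for inequality up to a constant and $\lesssim_\P$
for its analog in probability. For $p\in[1,\infty]$ and $x\in\R^d$, set
\[
s_p=(p\vee2)\wedge(2+\log d),\qquad
|x|_p=\|x\|_p\vee d^{1/p-1/2}\|x\|_2 .
\]
Thus $|x|_p=\|x\|_p$ for $p\ge2$, and $d^{1/p}\sqrt{s_p}\le C\phi_p(d)$. Given a
filtration $\cH_0,\dots,\cH_n$, we put $\cH_i=\cH_0$ for $i<0$ and
$\E_i=\E[\,\cdot\mid\cH_i]$. For $P\succ0$, let
\[
\cD_P[H]=\int_0^\infty(P+r)^{-1}H(P+r)^{-1}\,\dd r
\]
be the derivative of the matrix logarithm at $P$. It is linear and monotone in
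$H$, and $\cD_P[I_d]=P^{-1}$. Couplings are built on an enlarged probability
space by the usual gluing argument \citep[Theorem~1.1.10]{dudley}.

\section{Main results}\label{sec:main}

The setting of our main theorem is that of \citet[Theorem~2.1]{cmu}, with no
further assumption.

\begin{theorem}[Strong approximation for approximate martingales at any
forecast horizon]\label{thm:main}
Let $\cH_0,\dots,\cH_n$ be a countably generated filtration, let
$X_1,\dots,X_n$ be square-integrable random vectors in $\R^d$, and let
$\Sigma\succeq0$ be an $\cH_0$-measurable $d\times d$ matrix. Put
$S=\sum_{i=1}^nX_i$ and
\[
\tilde X_i=\E_iS-\E_{i-1}S,\qquad U=S-\E_nS+\E_0S,\qquad
V_i=\Var[\tilde X_i\mid\cH_{i-1}].
\]
Fix an integer $m\ge1$ and numbers $b>0$ and $\nu\ge2mb$. Then there is a random
vector $T$ with $T\mid\cH_0\sim\cN(0,\Sigma)$ such that, for all
$p\in[1,\infty]$, $t\ge s_p$ and $\eta>0$,
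\[
\P\big(\|S-T\|_p>Cd^{1/p}\delta(t)+2\eta\big)
\le e^{-t}+\frac{\E[\|\Omega_m\|_2]}{\nu^2}
+\frac{Cs_p\cL_p(b)}{\eta^2}+\P(\|U\|_p>\eta),
\]
where
\begin{gather*}
\Omega_m=\sum_{i=1}^n\E_{i-m}V_i-\Sigma,\qquad
\cL_p(b)=\sum_{i=1}^n\E\big[|\tilde X_i|_p^2\,\I\{\|\tilde X_i\|_2>b\}\big],\\
\delta(t)=mb\,t\sqrt{\log(en)}+\nu\sqrt t+m^2b^2t^{3/2}/\nu .
\end{gather*}
\end{theorem}

For \ref{i1}, note that $\Omega_1=\Omega$. Choosing $m>1$ discards the part of
each $V_i$ which could not have been predicted $m$ steps earlier. The cost is a
factor $m$ on the truncation level $b$, regardless of the size of the discarded
fluctuations. For \ref{i2}, the tails of the data enter only through the
Lindeberg sum $\cL_p(b)$, and third moments play no special role. For \ref{i3},
the function $\delta$ does not involve $d$.

\subsection{User-friendly formulation of the main result}

We next optimize over the free parameters and establish \ref{i4}.

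\begin{proposition}[Simplified strong approximation]\label{pro:simple}
In the setting of Theorem~\ref{thm:main}, fix $m\ge1$ and $p\in[1,\infty]$. Let
$\Phi=m\,d^{1/p}s_p\sqrt{\log(en)}$ and
\[
\cE=\inf_{b>0}\Big\{\Phi b+\sqrt{s_p\cL_p(b)}\Big\}
+d^{1/p}\sqrt{s_p\,\E[\|\Omega_m\|_2]} .
\]
There is a single $T\mid\cH_0\sim\cN(0,\Sigma)$ with
$\E\big[\|S-U-T\|_p^{1/2}\big]\le C\cE^{1/2}$. In particular, for every $q>2$,
with $\gamma_{p,q}=\sum_{i=1}^n\E[|\tilde X_i|_p^2\|\tilde X_i\|_2^{q-2}]$,
\begin{equation}\label{eq:new}
\|S-T\|_p\lesssim_\P(s_p\gamma_{p,q})^{1/q}\,\Phi^{1-2/q}
+\phi_p(d)\,\E[\|\Omega_m\|_2]^{1/2}+\|U\|_p .
\end{equation}
\end{proposition}

To compare this with \eqref{eq:old}, take $m=1$ and $q=k+1$. Since
$\gamma_{p,k+1}\le d^{1/p}\beta_{p,k}$, the bound \eqref{eq:new} recovers both
cases of \eqref{eq:old} up to logarithmic factors in the first term, with no
condition on third moments. These logarithms can favor \eqref{eq:old}, for
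instance when $d$ is fixed and only three moments exist. The gains described
below are polynomial. The term $U$ is unchanged, so the mixingale bound on $U$
in \citet[Section~2.2]{cmu} still applies.

\subsection{Martingales}

For martingale differences, $\tilde X_i=X_i$ and $U=0$. The matrix $\Omega_m$ is
then controlled by a mixingale condition on the conditional variances.

\begin{corollary}[Martingales with short-memory volatility]\label{cor:mart}
Let $d\le n$ and $q\in(2,\infty]$. Let $X_i$ be martingale differences with
$\E[\|X_i\|_\infty^q]\le1$, read as $\|X_i\|_\infty\le1$ if $q=\infty$. Suppose
that for a constant $c>0$ and all $i$ and $m$,
\[
\E\big[\|\E_{i-m}V_i-\E_0V_i\|_2\big]\le n^ce^{-m/c}.
\]
Then for each $p\in[1,\infty]$ there is
$T\mid\cH_0\sim\cN(0,\Var[S\mid\cH_0])$ with
\[
\frac{\|S-T\|_p}{d^{1/p}\sqrt n}\lesssim_\P
\Big(\frac dn\Big)^{\frac12-\frac1q}(\log n)^{5/2}.
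\]
\end{corollary}

On this scale, and ignoring logarithms, the first term of \eqref{eq:old} is
$(d^2/n)^{1/6}$, or $(d^{3/2}/n)^{1/4}$ when third moments vanish. The second
term adds $(\E[\|\Omega\|_2]/n)^{1/2}$. Corollary~\ref{cor:mart} gives
$(d/n)^{1/6}$ for $q=3$, $(d/n)^{1/4}$ for $q=4$ and $(d/n)^{1/2}$ for bounded
data, with no second term. A lattice argument of the kind used by \citet{zhai}
shows that one cannot do better, even for independent data.

\begin{proposition}[Lower bound]\label{pro:lower}
Let $d\le n$ be a power of two and $q\in(2,\infty]$. There are i.i.d.\ symmetric
$X_i$ satisfying the moment condition of Corollary~\ref{cor:mart} such that, for
every coupling with $T\sim\cN(0,\Var[S])$ and every $p\in[2,\infty]$,
\[
\P\bigg(\frac{\|S-T\|_p}{d^{1/p}\sqrt n}\ge
\frac1{23}\Big(\frac dn\Big)^{\frac12-\frac1q}\bigg)\ge\frac12 .
\]
\end{proposition}

\subsection{General variance forecasts}

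Theorem~\ref{thm:main} is deduced from the next result, which does not refer to
a fixed horizon. In it, $R_i$ is a forecast of the variance still to come after
time $i$, and $D_i$ is the revision made to that forecast at time $i$.

\begin{theorem}[Direction-wise strong approximation from forecast
revisions]\label{thm:forecast}
Take $(\cH_i)$ and $\Sigma$ as in Theorem~\ref{thm:main}, and let $0<a\le\nu$.
Let $\xi_i$ be martingale differences in $\R^d$ with $\|\xi_i\|_2\le a$. Let
$D_i$ be martingale differences in the symmetric matrices with
$\|D_i\|_2\le a^2$, and let $\Gamma_i\succeq0$ be $\cH_{i-1}$-measurable. Put
\[
\Lambda_i=\E_{i-1}[\xi_i\xi_i^\T],\qquad
R_i=\Sigma+\sum_{j=1}^i(D_j-\Lambda_j-\Gamma_j),\qquad P_i=R_i+4\nu^2 .
\]
On the event
$\cG=\{R_i\succeq-\nu^2\text{ for all }i,\ R_n\preceq\nu^2\}$, define
\[
\Theta=\sum_{i=1}^n\cD_{P_{i-1}}\big[a^2\Lambda_i+\E_{i-1}D_i^2\big].
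\]
There exist i.i.d.\ $Z_i\sim\cN(0,I_d)$ independent of $\cH_n$, and
$T\mid\cH_0\sim\cN(0,\Sigma)$, such that
$E=\sum_{i=1}^n(\xi_i+\Gamma_i^{1/2}Z_i)-T$ satisfies
\[
\P\Big(|u^\T E|>C\big(t\sqrt\theta+\nu\sqrt t+a^2t^{3/2}/\nu\big),\
\cG,\ u^\T\Theta u\le\theta\Big)\le Ce^{-t}
\]
for all $\|u\|_2=1$, $\theta\ge0$ and $t\ge1$.
\end{theorem}

A revision is therefore cheap when much variance remains to absorb it. For
example, let $X_i$ be martingale differences with $\|X_i\|_2\le a$ and
$I_d\preceq V_i\preceq\kappa I_d$. Take $\xi_i=X_i$, $\Gamma_i=0$, $\nu=a$,
$\Sigma=\Var[S\mid\cH_0]$ and $D_i=\E_i\Omega-\E_{i-1}\Omega$, which are the
revisions used by \citet{bonis}. Suppose $\|D_i\|_2\le\Delta\le a^2$. Then
$R_i=\Var[S\mid\cH_i]\succeq n-i$, the event $\cG$ is certain, and
$\Theta\preceq(\kappa a^2+\Delta^2)\log(en)$. In each direction the error is
thus at most of order $\sqrt{(\kappa a^2+\Delta^2)\log(en)}$, with no rate of
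mixing assumed.

\subsection{Stylized example: stochastic volatility}\label{sec:example}

Let $X_i=\sigma(L,\varepsilon_{i-1},\dots,\varepsilon_{i-r})\,\varepsilon_i$,
where the shocks $\varepsilon_i$ are i.i.d.\ and centered, $L$ is an independent
random loading, and $\sigma$ is any measurable matrix-valued function, possibly
of low rank. Let $\cH_i$ be generated by $L$ and $(\varepsilon_j:j\le i)$, and
take $\Sigma=\Var[S\mid\cH_0]$. Then $\Omega_{r+1}=0$. If $\|X_i\|_2\le b$,
Proposition~\ref{pro:simple} gives a Gaussian mixture coupling with
\[
\|S-T\|_\infty\lesssim_\P(r+1)\,b\,\log(2d)\sqrt{\log(en)} .
\]
In the scalar case $X_i=(2+\varepsilon_{i-1})\varepsilon_i$ with Rademacher
shocks, this is $\sqrt{\log n}$, although $\E[|\Omega|]\asymp\sqrt n$.

Compare a simple random walk of $n$ steps, stopped on reaching
$\pm\lceil n^{1/4}\rceil$. It also has bounded increments, and
$\E[|\Omega|]\le2\Var[S]\asymp\sqrt n$. But $S=\pm\lceil n^{1/4}\rceil$ with
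probability tending to one, so every Gaussian coupling has error at least of
order $n^{1/4}$. Hence no bound based only on $n$, the size of the increments
and $\E[\|\Omega\|_2]$ can go below $n^{1/4}$ in the first example.

\section{Application to nonparametric regression}\label{sec:series}

We revisit the series estimator of \citet[Section~4.1]{cmu}. Let
$Y_i=\mu(W_i)+\varepsilon_i$, let $\cH_i$ be generated by
$(W_1,\dots,W_{i+1},\varepsilon_1,\dots,\varepsilon_i)$, and assume
$\E_{i-1}\varepsilon_i=0$. Given a basis $\psi(w)\in\R^k$, put
\[
\hat H=\sum_{i=1}^n\psi(W_i)\psi(W_i)^\T,\quad H=\E[\hat H],\quad
S=\sum_{i=1}^n\psi(W_i)\varepsilon_i,\quad
\hat\mu(w)=\psi(w)^\T\hat H^{-1}\sum_{i=1}^n\psi(W_i)Y_i ,
\]
and $\mathrm{Bias}(w)=\hat\mu(w)-\mu(w)-\psi(w)^\T\hat H^{-1}S$. Condition
(iii) below lists standard properties of local bases on quasi-uniform
partitions \citep{cff}.

\begin{proposition}[Strong approximation for partitioning series
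estimators]\label{pro:series}
Suppose that:
\begin{enumerate}[label=(\roman*)]
\item $(W_i,\varepsilon_i)$ is strictly stationary and $\alpha$-mixing with
$\alpha(j)\le e^{-j/c}$ for some $c>0$;
\item $\E[|\varepsilon_i|^q]<\infty$ for some $q>2$, and
$\E_{i-1}\varepsilon_i^2=\sigma^2(W_i)$ is bounded;
\item $\sup_w\|\psi(w)\|_1\lesssim1$, $\max_j\E[\psi_j(W_i)^2]\lesssim1/k$,
$\|H^{-1}\|_\infty\lesssim k/n$, and the support of each $\psi_j$ meets the
supports of boundedly many others.
\end{enumerate}
If $k(\log n)^5/n^{1-2/q}\to0$, there is $T\sim\cN(0,\Var[S])$ with
\[
\sup_w\big|\hat\mu(w)-\mu(w)-\psi(w)^\T H^{-1}T\big|\lesssim_\P
\sqrt{\frac kn}\bigg(\frac{k(\log n)^5}{n^{1-2/q}}\bigg)^{1/2}
+\sup_w|\mathrm{Bias}(w)| .
\]
\end{proposition}

Proposition~4.1 of \citet{cmu} assumes less mixing, but requires $k^3/n\to0$
however many moments exist. Here $k$ may grow almost linearly in $n$ when $q$ is
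large.

\section{Conclusion}\label{sec:conclusion}

We showed that fluctuations of the quadratic variation which cannot be predicted
far in advance have little effect on Gaussian coupling, in any dimension and
under any degeneracy. This yields the optimal polynomial rate in $n$ and $d$ for
martingales with short-memory volatility. We do not claim that the logarithmic
factors or the linear dependence on $m$ are optimal.

\appendix

\section{Proofs of main results}\label{sec:proofs}

\subsection{Preliminary lemmas}

We first select a solution $J$ of the equation $JP+PJ^\T=H$. It is not the
symmetric solution. It is chosen so that $JPJ^\T$ has a bound in the
semi-definite order which does not involve the condition number of $P$.

\begin{lemma}[A Lyapunov-type equation]\label{lem:lyap}
For $P\succ0$ and symmetric $H$, the matrix
$J=\cJ_P[H]=\int_0^\infty r(P+r)^{-1}H(P+r)^{-2}\,\dd r$ satisfies
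$JP+PJ^\T=H$ and $JPJ^\T\preceq\frac13\cD_P[H^2]$.
\end{lemma}

\begin{proof}
Work in a basis where $P=\diag(\rho_1,\dots,\rho_d)$. The $(j,k)$ entry of
$JP+PJ^\T$ is
\[
H_{jk}\int_0^\infty\frac{\dd}{\dd r}
\Big(\frac r{\rho_j+r}\cdot\frac r{\rho_k+r}\Big)\dd r=H_{jk}.
\]
For $u\in\R^d$ put $h(r)=H(P+r)^{-1}u$. Since
$\int_0^\infty r^2(\rho+r)^{-4}\dd r=1/(3\rho)$, Cauchy--Schwarz gives
\[
u^\T JPJ^\T u=\sum_k\rho_k\Big(\int_0^\infty\frac{r\,h_k(r)}{(\rho_k+r)^2}
\,\dd r\Big)^2\le\frac13\int_0^\infty\|h(r)\|_2^2\,\dd r
=\frac13u^\T\cD_P[H^2]u.\qedhere
\]
\end{proof}

The next lemma is the core of the argument. Products of stochastic differentials
denote brackets, combined by matrix multiplication. For example,
$((\dd\Pi)^2)_{jk}=\sum_l\dd[\Pi_{jl},\Pi_{lk}]$.

\begin{lemma}[Gaussian coupling by feedback]\label{lem:feedback}
On a time interval $[0,t_*]$ with filtration $(\cF_t)$, let $M$ be a continuous
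local martingale in $\R^d$ with $M_0=0$ and bracket matrix $A$. Let $P\succ0$ be
a continuous adapted matrix process such that $\Pi=P-P_0+A$ is a local
martingale. Assume all brackets are absolutely continuous, and mark terminal
values by $*$. Then on an extension there are $Z\sim\cN(0,I_d)$ independent of
$\cF_{t_*}$ and $T'\mid\cF_0\sim\cN(0,P_0)$ such that, for all $u\in\R^d$,
$\gamma>0$ and $x\ge1$,
\[
\P\Big(\big|u^\T(T'-M_*-P_*^{1/2}Z)\big|>4x\sqrt\gamma,\
\int_0^{t_*}u^\T\cD_P[(\dd\Pi)^2]u\le\gamma\Big)\le6e^{-x}.
\]
\end{lemma}

\begin{proof}
\proofpart{1}{construction}
Define matrix processes with $L_0=G_0=0$ and $K_0=I_d$ by
\[
\dd L=\cJ_P[\dd\Pi],\qquad \dd G=\dd L\,P\,\dd L^\T,\qquad
\dd K=K(-\dd L+\dd L\,\dd L).
\]
The last equation is linear, so it has a global solution. The bracket density of
$\Pi$ can be written as $\sum_kH_k\otimes H_k$ with symmetric $H_k$. Applying
Lemma~\ref{lem:lyap},
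\begin{equation}\label{eq:LG}
\dd\Pi=\dd L\,P+P\,\dd L^\T,\qquad 0\preceq\dd G\preceq\cD_P[(\dd\Pi)^2].
\end{equation}
Let $B=A+G$. We have $\dd P=\dd\Pi-\dd A$ and
$\dd L\,\dd\Pi=\dd L\,\dd L\,P+\dd G$, so It\^o's formula gives
\begin{align}
\dd(KP)&=K\big(-\dd L\,P+\dd L\,\dd L\,P+\dd\Pi-\dd A-\dd L\,\dd\Pi\big)
=K(P\,\dd L^\T-\dd B),\label{eq:KP}\\
\dd(KPK^\T)&=K\big(P\,\dd L^\T-\dd B-P\,\dd L^\T+P\,\dd L^\T\dd L^\T
-P\,\dd L^\T\dd L^\T\big)K^\T=-K\,\dd B\,K^\T.\label{eq:KPK}
\end{align}
Let $Y$ be the integral of $(\dd G/\dd t)^{1/2}$ against an independent Brownian
motion, so that $M+Y$ has bracket $B$. With $Z$ independent of everything else,
set
\[
T'=\int_0^{t_*}K\,\dd(M+Y)+K_*P_*^{1/2}Z .
\]
Regard $Z$ as a Brownian increment over $[t_*,t_*+1]$. Then $T'$ is the terminal
value of a continuous local martingale $T'_t$, whose terminal bracket is
$\int K\,\dd B\,K^\T+K_*P_*K_*^\T=P_0$ by \eqref{eq:KPK}. For $z\in\R^d$, the
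local martingale $\exp(\mathrm iz^\T T'_t+\frac12z^\T([T']_t-P_0)z)$ is bounded
by one. Hence $\E[e^{\mathrm iz^\T T'}\mid\cF_0]=e^{-z^\T P_0z/2}$.

\proofpart{2}{the bracket of the error}
Put $N=K-I_d$. Then
\[
T'-M_*-P_*^{1/2}Z=Y_*+F,\qquad F=\int_0^{t_*}N\,\dd(M+Y)+N_*P_*^{1/2}Z .
\]
The martingale $u^\T Y$ has bracket $g=u^\T Gu$. The martingale ending at
$u^\T F$ has terminal bracket $h_*$, where
\[
h_t=u^\T N_tP_tN_t^\T u+\int_0^tu^\T N\,\dd B\,N^\T u .
\]
Expand $NPN^\T=KPK^\T-KP-PK^\T+P$ and use \eqref{eq:LG}--\eqref{eq:KPK} to get
\[
\dd(NPN^\T)=-N\,\dd B\,N^\T+\dd G-NP\,\dd L^\T-\dd L\,PN^\T .
\]
Therefore $\dd h=\dd g-2u^\T NP\,\dd L^\T u$. By Cauchy--Schwarz in the inner
product defined by $P$,
\[
\dd[h]\le4(u^\T NPN^\T u)\,\dd g\le4h\,\dd g .
\]

\proofpart{3}{tail bounds}
For $\lambda>0$, the function $f(y)=\cosh(\lambda\sqrt y)$ is smooth and convex
on $[0,\infty)$, and satisfies $f'+2yf''=\lambda^2f/2$. By Part 2,
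$f(h)e^{-\lambda^2g/2}$ is a non-negative supermartingale started at one. Taking
$\lambda=\sqrt{2x/\gamma}$ gives $\P(h_*>2\gamma x,\,g_*\le\gamma)\le2e^{-x}$.
The exponential inequality for continuous local martingales gives
\[
\P\big(|u^\T F|>2x\sqrt\gamma,\,h_*\le2\gamma x\big)\le2e^{-x},\qquad
\P\big(|u^\T Y_*|>\sqrt{2\gamma x},\,g_*\le\gamma\big)\le2e^{-x}.
\]
Add the three bounds and use the second part of \eqref{eq:LG}.
\end{proof}

To pass to continuous time, we reveal each observation gradually by means of the
neutral Fleming--Viot process without mutation. We recall its standard
properties \citep{ek,eg}, writing $\mu(f)=\int f\,\dd\mu$.

\begin{lemma}[Fleming--Viot process]\label{lem:fv}
For each probability measure $\mu$ on $[0,1]$ there is a Markov process
$(\mu_t)_{t\ge0}$ of probability measures, with $\mu_0=\mu$ and law measurable
in $\mu$, such that the following hold for bounded Borel $f$ and $f'$.
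\begin{enumerate}[label=(\alph*)]
\item $\mu_t(f)$ is a continuous martingale, and
$\dd[\mu(f),\mu(f')]_t=\Cov_{\mu_t}(f,f')\,\dd t$.
\item Almost surely $\mu_t=\delta_\omega$ for all large $t$, where
$\omega\sim\mu$.
\item $\E[\Var_{\mu_t}(f)]=e^{-t}\Var_\mu(f)$. Further, if $f\ge0$ and
$\chi_t=\mu_t^{\otimes2}\{(x,y):x\ne y\}$, then
$\E[\chi_t\,\mu_t(f)]\le e^{-t}\mu(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For continuous functions, (a) is the well-posed martingale problem defining the
process. It extends to bounded Borel functions by a monotone class argument and
Doob's inequality, and it implies the first claim in (c).

By the duality with Kingman's coalescent, a sample of size $k$ from $\mu_t$ has
the following unconditional law. Run the coalescent on $k$ lineages for time
$t$, with each pair merging at rate one, and give the blocks independent types
drawn from $\mu$. Take $k=3$. The first two types can differ only if their
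lineages have not merged, which has probability $e^{-t}$. Given the partition,
the third type has law $\mu$. This proves the second claim in (c).

Letting $k\to\infty$, the probability that $\mu_t$ is a point mass is at least
the probability that the infinite coalescent has one block at time $t$, which
tends to one. By (a), point masses are absorbing and $\omega\sim\mu$. This
proves (b).
\end{proof}

The last lemma merges couplings designed for different error levels.

\begin{lemma}[One coupling for all error levels]\label{lem:merge}
Let $X$ be an integrable random vector, $\|\cdot\|$ a norm and $a>0$. Suppose
that for every $x\ge a$ there is $T_x\mid\cH_0\sim\cN(0,\Sigma)$ with
$\E[\|X-T_x\|\wedge x]\le a^{2/3}x^{1/3}$. Then there is
$T\mid\cH_0\sim\cN(0,\Sigma)$ with $\E[\|X-T\|^{1/2}]\le C\sqrt a$.
\end{lemma}

\begin{proof}
Let $\pi$ be the conditional law of $X$ given $\cH_0$, and let
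$\pi'=\cN(0,\Sigma)$. Put $x_k=4^ka$. Let $w_k$ be the optimal transport cost
between $\pi$ and $\pi'$ for the cost $\|y-z\|\wedge x_k$, so that
$\E[w_k]\le4^{k/3}a$.

Take $f$ with $|f(y)-f(z)|\le\|y-z\|^{1/2}$, and define
$f_k(y)=\inf_z\{f(z)+\|y-z\|/\sqrt{x_k}\}$. Then $f_k$ is
$x_k^{-1/2}$-Lipschitz, $f_{k+1}\le f_k$, and $f-\sqrt{x_k}/4\le f_k\le f$. So
$f_k-f_{k+1}$ is $2x_k^{-1/2}$-Lipschitz for the metric $\|y-z\|\wedge x_k$.
Also $(\pi-\pi')(f_k)\to0$, because both laws have first moments almost surely.
Telescoping,
\[
(\pi-\pi')(f)\le\frac{\sqrt a}4+2\sum_{k\ge0}\frac{w_k}{\sqrt{x_k}} .
\]
The right side has expectation at most $C\sqrt a$. By Kantorovich--Rubinstein
duality it bounds the optimal cost for the metric $\|y-z\|^{1/2}$. A measurable
choice of optimal plans \citep[Corollary~5.22]{villani} yields $T$.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
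\proofpart{1}{embedding in continuous time}
Let $\tau$ be the largest $k\le n$ such that
$R_{i-1}-\Lambda_i-\Gamma_i\succeq-2\nu^2$ for all $1\le i\le k$. Then
$\{i\le\tau\}\in\cH_{i-1}$. Since $R_{i-1}-\Lambda_i-\Gamma_i=R_i-D_i$, we have
$\tau=n$ on $\cG$.

Each $\cH_i$ is generated by a random variable $\omega_i\in[0,1]$. All the data
are Borel functions of these variables, and we choose versions for which the
bounds on $\xi_i$ and $D_i$ hold everywhere. It suffices to construct the
coupling on a space carrying a copy of $(\omega_0,\dots,\omega_n)$.

Draw $\omega_0$, and then carry out the following two stages for
$i=1,\dots,n$. First, run a Fleming--Viot process $\mu_t$ from the conditional
law of $\omega_i$ given $\omega_0,\dots,\omega_{i-1}$, and let $\omega_i$ be its
absorption point. Second, run an independent Brownian motion
$(Z_{i,t})_{t\le1}$, and set $Z_i=Z_{i,1}$. By Lemma~\ref{lem:fv}(b) the
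$\omega_i$ have the correct joint law, and the $Z_i$ are independent of them. A
deterministic time change fits each stage into a unit interval. We compute in
the original clock of each stage.

Start from $M=0$ and $P=P_0$, and keep both constant during steps $i>\tau$. For
$i\le\tau$, regard $\xi=\xi_i$ and $D=D_i$ as functions of $\omega_i$. In the
first stage, let $M$ move by $\bar\xi_t=\mu_t(\xi)$ and let $P$ equal
\[
P(t)=P_{i-1}-\Lambda_i+\Var_{\mu_t}(\xi)+\mu_t(D).
\]
In the second stage, let $M$ move by $\Gamma_i^{1/2}Z_{i,t}$ and $P$ by
$-t\Gamma_i$. Over the two stages $P$ passes continuously from $P_{i-1}$ to
$P_i$, and $P\succeq\nu^2$ throughout by the definition of $\tau$.

The process $\Pi=P-P_0+[M]$ is constant in the second stage. In the first,
\[
\dd\Pi=\dd\mu_t(\xi\xi^\T+D)-\bar\xi_t\,\dd\bar\xi_t^\T
-\dd\bar\xi_t\,\bar\xi_t^\T ,
\]
so $\Pi$ is a local martingale and Lemma~\ref{lem:feedback} applies. By
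Lemma~\ref{lem:fv}(a), $(\dd\Pi)^2=(\mu_t(h^2)-\mu_t(h)^2)\,\dd t$, where
$h=(\xi-\bar\xi_t)(\xi-\bar\xi_t)^\T+D-\mu_t(D)$. As
$\|\xi-\bar\xi_t\|_2\le2a$,
\[
(\dd\Pi)^2\preceq8\,\Xi_t\,\dd t,\qquad
\Xi_t=a^2\Var_{\mu_t}(\xi)+\mu_t\big((D-\mu_t(D))^2\big).
\]
Writing each variance as half the second moment of a difference of two
independent draws shows that $\|\Xi_t\|_2\le4a^4\chi_t$. Fix a unit vector $u$.
The integral in Lemma~\ref{lem:feedback} is then at most $\sum_{i=1}^ng_i$,
where $g_i=0$ for $i>\tau$ and otherwise
\[
g_i=8\int_0^\infty u^\T\cD_{P(t)}[\Xi_t]u\,\dd t .
\]

\proofpart{2}{the mean of one step}
In this part and the next, $\E'$ denotes expectation given the past at the start
of step $i$, on $\{i\le\tau\}$. Note that $\Xi_0=a^2\Lambda_i+\E_{i-1}D_i^2$,
and set $\theta_i=u^\T\cD_{P_{i-1}}[\Xi_0]u$. Fix $r\ge0$ and let
$v=(P_{i-1}+r)^{-1}u$. Then
\[
v_t:=(P(t)+r)^{-1}u=v-(P(t)+r)^{-1}(P(t)-P_{i-1})v .
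\]
Both $\Lambda_i$ and $\Var_{\mu_t}(\xi)$ lie between $0$ and $a^2$, so
\[
\|(P(t)-P_{i-1})v\|_2^2\le\mu_t(f),\qquad
f=3\big(a^2v^\T\Lambda_iv+a^2(\xi^\T v)^2+\|Dv\|_2^2\big),
\]
and $\mu_0(f)\le6v^\T\Xi_0v$. Using $P(t)\succeq\nu^2$ and $a\le\nu$, we obtain
\[
v_t^\T\Xi_tv_t\le2v^\T\Xi_tv+8\chi_t\,\mu_t(f).
\]
By Lemma~\ref{lem:fv}(c), the right side has mean at most $50e^{-t}v^\T\Xi_0v$.
Integrating over $t$ and $r$ gives $\E'[g_i]\le400\,\theta_i$.

\proofpart{3}{concentration}
The integrand defining $g_i$, including the factor $8$, is at most
$\kappa\chi_t$ with $\kappa=32a^4/\nu^2$. By the Markov property and
Lemma~\ref{lem:fv}(c), the part of $g_i$ accrued after any time $t$ has
conditional mean at most $\kappa$. Write $g_i^k$ as $k!$ times an integral over
$t_1<\dots<t_k$, and condition successively at times $t_{k-1},\dots,t_1$. This
gives $\E'[g_i^k]\le k!\,\kappa^{k-1}\E'[g_i]$, and hence
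\[
\E'\big[e^{g_i/(2\kappa)}\big]\le1+\E'[g_i]/\kappa\le e^{400\theta_i/\kappa}.
\]
Multiplying over $i$ and applying Markov's inequality,
\[
\P\Big(\sum_{i}g_i>800\sum_{i\le\tau}\theta_i+2\kappa t\Big)\le e^{-t}.
\]

\proofpart{4}{conclusion}
On $\cG$ we have $\sum_{i\le\tau}\theta_i=u^\T\Theta u$,
$M_*=\sum_i(\xi_i+\Gamma_i^{1/2}Z_i)$ and $P_*=P_n\preceq5\nu^2$. Take $T'$ and
$Z$ from Lemma~\ref{lem:feedback}, and set
$T=\Sigma^{1/2}(\Sigma+4\nu^2)^{-1/2}T'$. Then
$T\mid\cH_0\sim\cN(0,\Sigma)$, and on $\cG$,
\[
E=(M_*+P_*^{1/2}Z-T')-P_*^{1/2}Z+(T'-T).
\]
Bound the first term by Lemma~\ref{lem:feedback} and Part 3, with $x=t$ and
$\gamma=800\theta+2\kappa t$. The second term is Gaussian given $\cF_{t_*}$,
with variance at most $5\nu^2$ on $\cG$. The third is Gaussian given $\cH_0$,
with variance $((\Sigma+4\nu^2)^{1/2}-\Sigma^{1/2})^2\preceq4\nu^2$. A union
bound completes the proof.
\end{proof}

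\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\E[\|\Omega_m\|_2]<\infty$.

\proofpart{1}{truncation and choice of forecasts}
Let $X_i^>=\tilde X_i\I\{\|\tilde X_i\|_2>b\}$,
$\xi_i=\tilde X_i-X_i^>+\E_{i-1}X_i^>$ and $\Lambda_i=\E_{i-1}[\xi_i\xi_i^\T]$.
Then $\|\xi_i\|_2\le2b$, $\Lambda_i\preceq b^2$, and
\begin{equation}\label{eq:trunc}
V_i-\Lambda_i=\E_{i-1}\big[X_i^>(X_i^>)^\T\big]
+(\E_{i-1}X_i^>)(\E_{i-1}X_i^>)^\T\succeq0 .
\end{equation}
Set $V_j=\Lambda_j=0$ for $j>n$, and define
\begin{gather*}
O_i=\sum_{j=i}^{i+m-1}\Lambda_j,\qquad A_i=\E_{i-1}O_i,\qquad
B_i=\sum_{j=i}^{i+m-1}\E_{j-m}\Lambda_j,\\
D_i=\E_iO_i-A_i,\qquad \Gamma_i=\E_{i-m}[V_i-\Lambda_i].
\end{gather*}
The matrices $O_i$, $A_i$ and $B_i$ lie between $0$ and $mb^2$. Hence
$\|D_i\|_2\le mb^2$ and
$\E_{i-1}D_i^2\preceq\E_{i-1}[(\E_iO_i)^2]\preceq mb^2A_i$. Apply
Theorem~\ref{thm:forecast} with $a=2\sqrt m\,b\le\nu$ to obtain $T$ and $E$, and
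note that
\begin{equation}\label{eq:xi}
a^2\Lambda_i+\E_{i-1}D_i^2\preceq5mb^2A_i .
\end{equation}

Exchanging the order of summation gives
$\sum_{l\le i}D_l=\sum_{j\le i+m}(\E_i\Lambda_j-\E_{j-m}\Lambda_j)$. Therefore
\begin{equation}\label{eq:PQ}
P_i=Q_i+A_{i+1}-B_{i+1},\qquad Q_i=4\nu^2+\Sigma-\sum_{j\le i}\E_{j-m}V_j .
\end{equation}
In particular $R_n=-\Omega_m$. Since $\Lambda_j+\Gamma_j\succeq0$, we also have
$R_i\succeq\E_iR_n\succeq-\E_i\|\Omega_m\|_2$. Doob's maximal inequality now
gives
\begin{equation}\label{eq:G}
\P(\cG^c)\le\P\Big(\max_{0\le i\le n}\E_i\|\Omega_m\|_2>\nu^2\Big)
\le\E[\|\Omega_m\|_2]/\nu^2 .
\end{equation}
On $\cG$ we have $P_i\succeq\nu^2$ and $Q_i\succeq Q_n=P_n\succeq\nu^2$ for all
$i$.

\proofpart{2}{replacing $P$ by $Q$}
Fix a unit vector $u$. If $Q_{i-1}\succeq\nu^2$, put
\[
\alpha_i=u^\T\cD_{Q_{i-1}}[A_i]u,\qquad \beta_i=u^\T\cD_{Q_{i-1}}[B_i]u ,
\]
and otherwise put $\alpha_i=\beta_i=0$. On $\cG$, let $v=(P_{i-1}+r)^{-1}u$ and
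$w_i=(Q_{i-1}+r)^{-1}u$. By \eqref{eq:PQ},
$v=w_i-(P_{i-1}+r)^{-1}(A_i-B_i)w_i$, so
\[
v^\T A_iv\le2w_i^\T A_iw_i+\frac{4m^2b^4}{\nu^4}\,w_i^\T(A_i+B_i)w_i
\le3w_i^\T(A_i+B_i)w_i .
\]
Integrating over $r$ and using \eqref{eq:xi},
\begin{equation}\label{eq:theta}
u^\T\Theta u\le15mb^2\sum_{i=1}^n(\alpha_i+\beta_i)\quad\text{on }\cG .
\end{equation}

\proofpart{3}{bounding $\sum_i\beta_i$}
Work on $\cG$. We have $B_i\preceq Q_{i-1}-Q_{i+m-1}$, so convexity of
$Q\mapsto u^\T(Q+r)^{-1}u$ gives
\[
w_i^\T B_iw_i\le u^\T(Q_{i+m-1}+r)^{-1}u-u^\T(Q_{i-1}+r)^{-1}u .
\]
The sum over $i$ telescopes to at most $m/(\nu^2+r)$. Trivially,
$\sum_iw_i^\T B_iw_i$ is also at most $nmb^2/(\nu^2+r)^2$. Use the first bound
for $r\le n\nu^2$ and the second for $r>n\nu^2$ to get
\[
\sum_{i=1}^n\beta_i\le m\log(1+n)+1\le2m\log(en).
\]

\proofpart{4}{bounding $\sum_i\alpha_i$}
Both $\alpha_i$ and $\beta_i$ are $\cH_{i-1}$-measurable and lie in
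$[0,\epsilon]$, where $\epsilon=mb^2/\nu^2$. The matrix $Q_{i-1}$ is
$\cH_{i-1-m}$-measurable, and $\E_{i-1-m}A_i=\E_{i-1-m}B_i$. Hence
$\E_{i-1-m}\alpha_i=\E_{i-1-m}\beta_i$.

Let $z_i=(\alpha_i-2\beta_i)/(5\epsilon)$. Then $e^{z_i}\le1+z_i+z_i^2$ and
$z_i^2\le(\alpha_i+4\beta_i)/(25\epsilon)$, so $\E_{i-1-m}e^{z_i}\le1$. It
follows that $\E[\exp\sum_{i\in I}z_i]\le1$ for each residue class $I$ modulo
$m$. By convexity, $\E[\exp(\sum_{i=1}^nz_i/m)]\le1$. Thus
$\sum_i\alpha_i\le2\sum_i\beta_i+5m\epsilon t$ with probability at least
$1-e^{-t}$. With \eqref{eq:theta} and Part 3,
\[
\P\big(\cG,\ u^\T\Theta u>90m^2b^2\log(en)+75m^3b^4t/\nu^2\big)\le e^{-t}.
\]
Theorem~\ref{thm:forecast} now gives
$\P(|u^\T E|\,\I_\cG>C\delta(t))\le Ce^{-t}$ for all $t\ge1$. Since
$\delta(xt)\le x^{3/2}\delta(t)$ for $x\ge1$, integrating the tail yields
\begin{equation}\label{eq:dir}
\E\big[|u^\T E|^t\,\I_\cG\big]^{1/t}\le C\delta(t),\qquad t\ge1 .
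\end{equation}

\proofpart{5}{conclusion}
We have $S-T=U+J+E$, where
\[
J=\sum_{i=1}^n(X_i^>-\E_{i-1}X_i^>)-\sum_{i=1}^n\Gamma_i^{1/2}Z_i .
\]
We claim that for $t\ge s_p$,
\begin{equation}\label{eq:moments}
\E\big[\|E\|_p^t\,\I_\cG\big]^{1/t}\le Cd^{1/p}\delta(t),\qquad
\E\big[\|J\|_p^2\big]\le Cs_p\cL_p(b).
\end{equation}
The case $p<2$ follows from the case $p=2$, because
$\|x\|_p\le d^{1/p-1/2}\|x\|_2$. So let $p\ge2$ and $s=s_p$. Then
$\|x\|_p\le\|x\|_s\le e\|x\|_p$ and $d^{1/s}\le e\,d^{1/p}$. The first bound
follows from \eqref{eq:dir}, applied to the coordinate vectors, and Minkowski's
inequality in $L^{t/s}$.

For the second bound, martingale differences $y_i$ satisfy
$\E[\|\sum_iy_i\|_s^2]\le(s-1)\sum_i\E[\|y_i\|_s^2]$ for $s\ge2$
\citep[Section~2]{pinelis}. This handles the first sum in $J$. Given $\cH_n$,
the second sum is Gaussian with variance $\sum_i\Gamma_i$. By Jensen's
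inequality, Gaussian moments and \eqref{eq:trunc}, its expected squared
$\ell_s$-norm is at most
\[
s\,\E\Big[\Big\|\sum_i\diag\Gamma_i\Big\|_{s/2}\Big]
\le2s\sum_i\E\big[\|X_i^>\|_s^2\big].
\]
This proves \eqref{eq:moments}. The theorem follows from \eqref{eq:G},
\eqref{eq:moments} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:simple}]
If $\cE=0$ then $S=U$ and $\Sigma=0$, so assume $0<\cE<\infty$. Write $s=s_p$
and choose $b$ with $\Phi b+\sqrt{s\cL_p(b)}\le2\cE$. For $x\ge\cE$, let
\[
\nu=\frac{4\cE}{d^{1/p}\sqrt s}\Big(\frac x\cE\Big)^{1/3}\ge2mb\sqrt s .
\]
Then $d^{1/p}\delta(s)\le C\cE^{2/3}x^{1/3}$ and
$\E[\|\Omega_m\|_2]/\nu^2\le(\cE/x)^{2/3}$. By \eqref{eq:G} and
\eqref{eq:moments}, the coupling $T_x$ built with these parameters satisfies
\[
\E\big[\|S-U-T_x\|_p\wedge x\big]
\le\E[\|E\|_p\I_\cG]+\E[\|J\|_p]+x\,\P(\cG^c)\le C\cE^{2/3}x^{1/3}.
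\]
Apply Lemma~\ref{lem:merge} with $a$ a large universal multiple of $\cE$. For
\eqref{eq:new}, use $\cL_p(b)\le\gamma_{p,q}b^{2-q}$ and take
$b=(s\gamma_{p,q}/\Phi^2)^{1/q}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mart}]
Here $\Sigma=\sum_i\E_0V_i$, so $m=\lceil c(c+1)\log n\rceil$ gives
$\E[\|\Omega_m\|_2]\le1$ and $\Phi\lesssim d^{1/p}(\log n)^{5/2}$. If
$q<\infty$, use \eqref{eq:new} with $\gamma_{p,q}\le nd^{2/p+(q-2)/2}$. If
$q=\infty$, take $b=\sqrt d$ in the definition of $\cE$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:lower}]
Let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. If
$q<\infty$, put $a=(n/d)^{1/q}$ and $\rho=d/n$. If $q=\infty$, put $a=\rho=1$.
Let $X_i$ be uniform on $\{\pm ah_j\}$ with probability $\rho$, and zero
otherwise. The moment condition holds.

We have $S=a\sum_jN_jh_j$ with integers $N_j$, and $T=a\sum_jG_jh_j$ with
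centered Gaussian $G_j$ of variance $n\rho/d\ge1$. The density of $G_j$ modulo
one is at most $2$, so $G_j$ is within $1/16$ of an integer with probability at
most $1/4$. By Markov's inequality, with probability at least $1/2$ this happens
for at most half of the indices. On that event,
$\|S-T\|_2=a\sqrt d\,\|N-G\|_2\ge ad/23$. Finally use
$\|x\|_p\ge d^{1/p-1/2}\|x\|_2$ and $a\sqrt{d/n}=(d/n)^{1/2-1/q}$.
\end{proof}

\subsection{Application to nonparametric regression}

\begin{proof}[Proof of Proposition~\ref{pro:series}]
\proofpart{1}{strong approximation}
The matrices $V_i=\sigma^2(W_i)\psi(W_i)\psi(W_i)^\T$ are bounded in norm. For
$i>m$, the covariance inequality for bounded $\alpha$-mixing variables shows
that each entry of $\E_{i-m}V_i-\E V_i$ has $L^1$-norm $\lesssim\alpha(m-1)$.
Take $\Sigma=\Var[S]$ and let $m$ be a large multiple of $\log n$. Then
$\E[\|\Omega_m\|_2]\lesssim m+nk^2\alpha(m-1)\lesssim\log n$. Also
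$\gamma_{\infty,q}\lesssim n$, so \eqref{eq:new} gives
\[
\|S-T\|_\infty\lesssim_\P n^{1/q}(\log n)^{5/2},\qquad
\sup_w|\psi(w)^\T H^{-1}(S-T)|\lesssim_\P\frac kn\,n^{1/q}(\log n)^{5/2}.
\]
The last expression is the claimed rate.

\proofpart{2}{the matrix term}
Theorem~2 of \citet{mpr} states that centered, geometrically $\alpha$-mixing
variables with $|y_i|\le1$ satisfy
\[
\P\Big(\Big|\sum_{i=1}^ny_i\Big|\ge x\Big)\le
\exp\Big(\frac{-c'x^2}{nv^2+1+x(\log n)^2}\Big),\qquad
v^2=\sup_i\Big(\Var[y_i]+2\sum_{j>i}|\Cov[y_i,y_j]|\Big),
\]
where $c'>0$ depends only on the mixing rate. For each entry of $\hat H-H$ we
have $v^2\lesssim\sum_{j\ge0}(k^{-1}\wedge e^{-j/c})\lesssim(\log n)/k$. Each
row has boundedly many non-zero entries, so a union bound and the condition on
$k$ give $\|\hat H-H\|_\infty\lesssim_\P\sqrt{n/k}\,\log n$. Hence
$\|\hat H^{-1}\|_\infty\lesssim_\P k/n$.

Since $\Var[T_j]\lesssim n/k$, Part 1 also gives
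$\|S\|_\infty\lesssim_\P\sqrt{(n/k)\log n}$. Therefore
\[
\sup_w|\psi(w)^\T(\hat H^{-1}-H^{-1})S|\lesssim
\|\hat H^{-1}\|_\infty\|\hat H-H\|_\infty\|H^{-1}\|_\infty\|S\|_\infty
\lesssim_\P\frac kn(\log n)^{3/2},
\]
which is dominated by the bound in Part 1.
\end{proof}

\end{document}
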